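# Nonparametric Scoring Rules with Markov Chain Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample score of Zawadzki and Lahaie pays a forecaster for a finite set of points that stands in for its belief. They show that, with probability $1-\delta$, a report of $m$ independent draws loses $O(\kappa\log(2/\delta)/m)$ in expected score, where $\kappa$ bounds the kernel. We prove a finer bound for every continuous kernel on a compact outcome space. It also covers stationary Markov chains that have an absolute spectral gap or a finite mixing time. Measured in maximum mean discrepancy, the loss obeys the Chernoff bound of its Gaussian limit, with unchanged constants, plus a remainder $O(t\sqrt\kappa(1+\log(1/\delta))/m)$. Here $t$ is the inverse gap or the mixing time. The remainder contains no dimension and no factor $\log m$, and its order is optimal. We also show that a fee $\tau$ per sample limits rational reports to $O(\tau^{-1/2})$ points, where the earlier bound was $O(\tau^{-1})$.

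## Introduction

A proper scoring rule rewards a forecaster in such a way that honesty maximizes its expected payment. On a continuous outcome space an honest forecast may have no finite description. Zawadzki and Lahaie (2015) therefore ask the agent for sample points and apply a kernel score to them. Their main theorem bounds the *deficit* $\Delta$, the expected score that the agent gives up by sending $m$ independent draws in place of its belief. In the form used for their incentive results, it says that with probability $1-\delta$,
$$\Delta\le \frac{2\kappa}{m}\log\frac2\delta . \tag{1}$$

This guarantee has two limitations. It charges for confidence at the rate $\kappa$, which is very large for a narrow density kernel. It also requires independence, although one motivation for the sample score is that an agent can submit the output of Markov chain Monte Carlo (MCMC).

We address both. Suppose the report comes from a stationary Markov chain whose inverse absolute spectral gap, or whose mixing time, is at most $t$. Reversibility is not needed. Let $\Gamma$ be the long-run covariance operator of the kernel features, and put $\ell=\log(1/\delta)$. Our main theorem implies that, with probability $1-\delta$,
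$$\sqrt{2\Delta}\le\sqrt{\frac{\operatorname{tr}\Gamma+2\|\Gamma\|_{\rm HS}\sqrt\ell+2\|\Gamma\|\,\ell}{m}}+\frac{Ct\sqrt\kappa\,(1+\ell)}{m}, \tag{2}$$
where $C$ is an absolute constant. The first term is exactly the bound of Laurent and Massart (2000) for a Gaussian vector with covariance $\Gamma/m$. None of its three coefficients can be lowered, and the order of the second term cannot be improved.

For independent samples, much more than (1) is known. The rate $m^{-1/2}$ is minimax (Tolstikhin, Sriperumbudur, and Muandet 2017). Bernstein inequalities in Hilbert space replace $\kappa$ by $\operatorname{tr}\Gamma$, but multiply the whole trace by $\ell$ (Pinelis 1994; Wolfer and Alquier 2022; Martinez-Taboada and Ramdas 2024). Bousquet's (2002) inequality separates the trace from the operator norm, at the price of a term of order $m^{-3/4}$ when $\|\Gamma\|$ is small. Inequalities for U-statistics contain all three norms in (2), with larger constants (Giné, Latała, and Zinn 2000; Houdré and Reynaud-Bouret 2003). Spokoiny (2023) obtains Gaussian-type bounds when the effective dimension is small relative to $m$. In the independent case, our contribution is to obtain the Gaussian constants together with a dimension-free remainder of order $1/m$.

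For Markov chains the gain goes beyond constants. The Bernstein inequalities of Lezaud (1998) and Paulin (2015) are scalar, and their matrix counterparts depend on the dimension (Neeman, Shi, and Ward 2024). The Hilbert space inequality of Naor, Rao, and Regev (2020) gives order $\sqrt{t\kappa(1+\ell)/m}$ whatever $\Gamma$ is. Adamczak (2008) does use the asymptotic variance, but he needs a regeneration structure, and he loses constant factors and a factor $\log m$. The U-statistic bounds of Duchemin, De Castro, and Lacour (2023) assume uniform ergodicity and also lose logarithms. We know of no earlier bound of the form (2) under a spectral gap alone, even with unspecified constants.

The proof averages scalar exponential inequalities over a Gaussian perturbation of the test direction. This is the variational method of Catoni and Giulini (2017) and Zhivotovskiy (2024), which is related to the Gaussian linearization of Hsu, Kakade, and Zhang (2012). The difficulty is that a scalar Bernstein inequality would inflate the trace and spoil the remainder. We avoid this through an expansion in which the test direction and the perturbation are measured in different norms. After deriving the incentive consequences, we give examples that establish sharpness.

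## Background

Let $\Omega$ be a compact metric space and $K$ a continuous positive semidefinite kernel with $K(\omega,\omega)\le\kappa$, where $\kappa>0$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable. Write $\phi(\omega)=K(\omega,\cdot)$, let $P$ be the agent's belief, and set $\mu=\mathbb E_P\phi$ and $f=\phi-\mu$. Then $\|f\|\le2\sqrt\kappa$.

**Def. 1** (Sample score; Zawadzki and Lahaie 2015). *A report $X=(x_1,\dots,x_m)$ with mean feature $\hat\mu=\frac1m\sum_i\phi(x_i)$ earns $\hat S_K(X,\omega)=\langle\hat\mu,\phi(\omega)\rangle-\frac12\|\hat\mu\|^2$ at outcome $\omega$.*

The kernel score $S_K(P,\omega)$ is the same expression with $\mu$ in place of $\hat\mu$. A distribution in the second argument denotes an expectation over $\omega$. The deficit is
$$\Delta(X)=S_K(P,P)-\hat S_K(X,P)=\frac12\Big\|\frac1m\sum_{i=1}^m f(x_i)\Big\|^2 .$$
Thus $\sqrt{2\Delta}$ is the maximum mean discrepancy between the report and the belief.

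Let $x_0,x_1,\dots$ be a stationary Markov chain with marginal law $P$ and transition operator $T$. We write $\Pi$ for the operator that replaces a function by its stationary mean.

**Def. 2** (Memory). *For a positive integer $t$, the chain has* memory $t$ *if at least one of the following holds:*

*(a) $\|T-\Pi\|_{L^2(P)\to L^2(P)}\le1-1/t$;*

*(b) $\sup_\omega\|T^t(\omega,\cdot)-P\|_{\rm TV}\le1/4$.*

Independent draws have memory 1. In either case,
$$\|T^{12t}-\Pi\|_{L^p\to L^p}\le\tfrac14\qquad(4/3\le p\le4). \tag{3}$$
To see this, note that the norms on $L^1$ and $L^\infty$ are at most 2. Under (a) the $L^2$ norm is at most $e^{-12}$. Under (b), the standard estimate $\sup_\omega\|T^{j}(\omega,\cdot)-P\|_{\rm TV}\le2^{-\lfloor j/t\rfloor}$ bounds the $L^\infty$ norm by $2^{-11}$. The Riesz–Thorin theorem then gives (3). Naor, Rao, and Regev (2020) interpolate the gap in the same way.

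**Def. 3** (Long-run covariance). *The operator $\Gamma$ on $\mathcal H_K$ is given by*
$$\langle a,\Gamma a\rangle=\lim_{m\to\infty}\frac1m\operatorname{Var}\sum_{i=1}^m\langle a,f(x_i)\rangle .$$

By (3) the limit exists and is at most a constant multiple of $t\,\mathbb E_P\langle a,f\rangle^2$. Hence $\Gamma$ has finite trace. For independent draws it is the covariance of $\phi$.

**Def. 4** (Gaussian level). *For a positive trace-class operator $B\ne0$ and $\ell>0$, let*
$$J(\vartheta)=\sum_{j\ge2}\frac{\vartheta^j\operatorname{tr}(B^j)}{j},\qquad q(B,\ell)=\operatorname{tr}B+\inf_{0<\vartheta<1/\|B\|}\frac{J(\vartheta)+2\ell}{\vartheta}.$$
*Set $q(0,\ell)=0$.*

If $G\sim\mathcal N(0,B)$, then $2\log\mathbb Ee^{\vartheta\|G\|^2/2}=\vartheta\operatorname{tr}B+J(\vartheta)$. So $q$ is the level at which the Chernoff bound for $\|G\|^2$ equals $e^{-\ell}$. It is homogeneous of degree one in $B$ and nondecreasing in each eigenvalue. Using $J(\vartheta)\le\vartheta^2\|B\|_{\rm HS}^2/(2-2\vartheta\|B\|)$ at $1/\vartheta=\|B\|+\|B\|_{\rm HS}/(2\sqrt\ell)$ gives
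$$q(B,\ell)\le\operatorname{tr}B+2\|B\|_{\rm HS}\sqrt\ell+2\|B\|\ell. \tag{4}$$

## Theory

Until the proof of Thm. 1, we take $\phi$ to be a measurable map into $\mathbb R^d$ with $\|\phi\|\le\sqrt\kappa$. The symbol $\lesssim$ hides absolute constants only. In particular, no constant depends on $d$.

Let $Z_1,\dots,Z_n$ be random elements with common law $\pi$. We write $\pi h$ for the mean of a function $h$ and $\|h\|_p$ for its $L^p(\pi)$ norm. Put
$$\Lambda(h)=\log\mathbb E\exp\sum_{j=1}^nh(Z_j),\qquad v(h)=\operatorname{Var}\sum_{j=1}^nh(Z_j).$$
We first isolate the property that yields Gaussian constants.

**Def. 5** (Regularity). *Let $F$ be a measurable map into the unit ball of $\mathbb R^d$, let $B\succeq0$, and let $L\ge1$. Call $F$* $(B,L)$-regular *if the following holds whenever $r\ge\max(1,\sqrt{\operatorname{tr}B})$, $\theta>0$ and $A:=\theta r<1/L$. There is a jointly measurable family $(\psi_g)_{g\in\mathbb R^d}$ with $|\psi_g|\le1+\|g\|$ such that, for all $\|a\|\le A$ and $g\sim\mathcal N(a,\theta I)$,*
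$$\mathbb E_g\psi_g(z)\ge\langle a,F(z)\rangle\quad\text{for all }z, \tag{5}$$
$$\mathbb E_g\Lambda(\psi_g)\le\frac{\theta\operatorname{tr}B}{2}+\frac{\langle a,Ba\rangle}{2(1-LA)}+\frac{LA}{2}. \tag{6}$$

The essential feature of (6) is that the factor $1/(1-LA)$ does not multiply the trace.

**Lem. 1.** *If $F$ is $(B,L)$-regular with $B\neq 0$, then with probability at least $1-e^{-\ell}$, the sum $W=\sum_jF(Z_j)$ satisfies*
$$\|W\|\le\sqrt{q(B,\ell)}+L(4\ell+1).$$

*Proof.* Write $q=q(B,\ell)$. The function minimized in Def. 4 diverges at both endpoints, so it has an interior minimizer $\vartheta$. There $\vartheta J'-J=2\ell$. Since $\vartheta J'\ge2J$ term by term, $J:=J(\vartheta)\le2\ell$. Define
$$r=\sqrt q+L(4\ell+1),\qquad \frac1\theta=\frac1\vartheta+Lr,\qquad A=\theta r .$$
These values are admissible in Def. 5, and $\vartheta/\theta=1/(1-LA)$.

Let $\rho_0=\mathcal N(0,\theta(I-\vartheta B)^{-1})$ and $\rho_a'=\mathcal N(a,\theta I)$. The formula for Gaussian relative entropy gives
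$$2\,\mathrm{KL}(\rho_a'\|\rho_0)=\frac{\|a\|^2}{\theta}-\frac{\langle a,Ba\rangle}{1-LA}+J .$$
The random variable $\int\exp\big(\sum_j\psi_g(Z_j)-\Lambda(\psi_g)\big)\rho_0(dg)$ has mean one. It is therefore at most $e^\ell$ with probability at least $1-e^{-\ell}$. On this event, a change of measure and Jensen's inequality give, for all $a$ simultaneously,
$$\mathbb E_{g\sim\rho_a'}\Big[\sum_j\psi_g(Z_j)-\Lambda(\psi_g)\Big]\le\mathrm{KL}(\rho_a'\|\rho_0)+\ell .$$
Insert (5) and (6) for $\|a\|=A$. The terms in $\langle a,Ba\rangle$ cancel. Maximizing over such $a$ and multiplying by $2/\theta$ yields
$$2r\|W\|\le r^2+\operatorname{tr}B+Lr+(J+2\ell)\Big(\frac1\vartheta+Lr\Big)\le r^2+q+Lr(4\ell+1)\le2r^2.\qquad\square$$

Under independence, regularity is quick to check.

**Lem. 2.** *If the $Z_j$ are independent, $\|F\|\le1$ and $\pi F=0$, then $F$ is $(B,1)$-regular for $B=n\operatorname{Cov}_\pi F$.*

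*Proof.* Take $\psi_g=\langle g,F\rangle$, which satisfies (5). Put $b=\langle a,Ba\rangle$ and $Y=\langle a,F\rangle+\theta\|F\|^2/2$. Since $\theta\le A$, we have $|Y|\le3A/2$. Jensen's inequality and the bound $e^y\le1+y+y^2/(2-2|y|/3)$ for $|y|<3$ give
$$\mathbb E_g\Lambda(\psi_g)\le n\log\pi(e^Y)\le\frac{\theta\operatorname{tr}B}2+\frac{n\|Y\|_2^2}{2(1-A/2)} .$$
Moreover,
$$n\|Y\|_2^2\le(\sqrt b+A/2)^2\le \frac{b}{1-A/2}+\frac A2.$$
Now (6) follows from $(1-A/2)^2\ge1-A$ and $A<1$. □

For a Markov chain, we group the draws into blocks. This moves all dependence on $t$ into a normalization. Let $k=12t$ and $n=\lfloor m/k\rfloor$, and let $Z_j=(x_{(j-1)k},\dots,x_{jk})$. The blocks form a stationary Markov chain. Denote its transition operator by $Q$, and set $N=Q-\Pi$, so that $Q^j=\Pi+N^j$ for $j\ge1$.

**Lem. 3.** *Suppose the chain has memory $t$. Then*
$$\|N^j\|_{L^p\to L^p}\le8\cdot4^{-j}\qquad(j\ge1,\ 4/3\le p\le4). \tag{7}$$
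*Let $M=32t\sqrt\kappa$ and $B=m\Gamma/M^2$. There is a map $F$ with $\|F\|\le1$ and $\pi F=0$ such that*
$$\Big\|\sum_{i=1}^mf(x_i)-M\sum_{j=1}^nF(Z_j)\Big\|\le M, \tag{8}$$
*and every $s=\langle a,F\rangle$ satisfies*
$$n\|s\|_2^2\le4\langle a,Ba\rangle,\qquad v(s)\le\langle a,Ba\rangle+8\|s\|_2^2 . \tag{9}$$

*Proof.* For a function $h$ of a block, let $\tilde h(\omega)=\mathbb E[h(Z_1)\mid x_0=\omega]$. Then $N^jh(z)$ is the value of $(T^{(j-1)k}-\Pi)\tilde h$ at the last coordinate of $z$. This proves (7), by (3) when $j\ge2$ and by $\|I-\Pi\|\le2$ when $j=1$.

Next we use the martingale decomposition of Gordin and Lifšic (1978). For $h=\langle a,f\rangle$ and $u=\sum_{j\ge0}T^jh$,
$$\sum_{i=1}^kh(x_i)=\sum_{i=1}^k\big(u(x_i)-Tu(x_{i-1})\big)+Tu(x_0)-Tu(x_k). \tag{10}$$
The same identity holds for sums of any length. Hence the martingale increments have variance
$$\sigma^2:=\|u\|_{L^2(P)}^2-\|Tu\|_{L^2(P)}^2=\langle a,\Gamma a\rangle .$$

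In case (a), define $MF(Z_1)=\sum_{i=1}^kf(x_i)$. The gap gives $\|Tu\|_{L^2(P)}^2\le\|u\|_{L^2(P)}^2\le t\sigma^2$. By (10),
$$M\|s\|_2\le\sigma(\sqrt k+2\sqrt t)\le2\sigma\sqrt k.$$

In case (b), $\|T^jf(\omega)\|\le2\sqrt\kappa\,2^{-\lfloor j/t\rfloor}$, so $U=\sum_{j\ge0}T^jf$ has norm at most $4t\sqrt\kappa$ everywhere. Define
$$MF(Z_1)=\sum_{i=1}^kf(x_i)-TU(x_0)+TU(x_k).$$
By (10), $M\|s\|_2=\sigma\sqrt k$.

In both cases $\pi F=0$. The bounds $\|F\|\le1$ and (8) follow from $2k\sqrt\kappa+8t\sqrt\kappa=M$, because the $TU$ terms telescope. The first part of (9) follows from $nk\le m$. Finally, $s(Z_j)$ has long-run variance $k\sigma^2/M^2$, so
$$v(s)=\frac{nk\sigma^2}{M^2}-2\sum_{j\ge1}\min(j,n)\,\pi(sN^js).$$
By (7), the last term has absolute value at most $8\|s\|_2^2$. □

The next lemma is the main step. Expansions in powers of $N$ are classical (Saulis and Statulevičius 1991; Lezaud 1998). We need a version that treats a fixed direction $s$, a symmetric perturbation $\xi$ and a truncation error $\eta$ separately.

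**Lem. 4.** *Assume (7) and let $c=1/40$. Let $s$ be a fixed function with $\pi s=0$. Let $\xi$ and $\eta$ be jointly measurable random functions, with $\xi$ distributed as $-\xi$. If $|s|,|\xi|,|\eta|\le c$, then*
$$\mathbb E\Lambda(s+\xi+\eta)\le\tfrac12v(s)+\tfrac12\mathbb Ev(\xi)+n\,\mathbb E\pi\eta+C_1n\,\mathbb E\mathcal R,$$
*where the expectations are over $(\xi,\eta)$, the constant $C_1$ is absolute, and*
$$\mathcal R=\|s\|_\infty\|s\|_2^2+\|\xi\|_4^4+\|s\|_2\|\xi\|_4^2+\|\eta\|_2\big(\|s\|_2+\|\xi\|_2+\|\eta\|_2\big).$$

*Proof.* Call $\bar s=s/c$, $\bar\xi=\xi/c$ and $\bar\eta=\eta/c$ the *factors*. A *string* is an expression
$$\frac{\pi\big(h_0N^{j_1}(h_1N^{j_2}(\cdots N^{j_u}h_u))\big)}{\prod_{i=1}^u(8\cdot4^{-j_i})},\qquad u\ge0,\ j_i\ge1,$$
in which each $h_i$ is a nonempty product of factors. A *term* is a product of one or more strings.

*Step 1: a Hölder bound.* Consider a string with at least two factors, listed from left to right. Give the factors nonnegative weights $1/p$ with sum at most 1, such that the first and last weights are each at least $1/4$. Then the absolute value of the string is at most the product of the corresponding $L^p$ norms.

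Indeed, apply Hölder's inequality from right to left. At each power of $N$, the accumulated weight lies in $[1/4,3/4]$, so (7) applies. A string with one factor is bounded by any $L^p$ norm of that factor. In particular, every term has absolute value at most 1.

*Step 2: the expansion.* We claim that $\Lambda(s+\xi+\eta)$ is a series of terms whose coefficients do not depend on $s,\xi,\eta$ and have absolute sum at most $n$. We refer to the absolute sum of the coefficients of a series as its *mass*.

Let $w=e^{s+\xi+\eta}-1$ and $y_i=\mathbb E\prod_{j\le i}(1+w(Z_j))$, where this expectation is over the chain and $y_0=1$. Expand the product over subsets of $\{1,\dots,i\}$. The subsets that omit 1 contribute $y_{i-1}$. For the others, substitute $Q^j=\Pi+N^j$ and cut at the first occurrence of $\Pi$, if any. This gives
$$y_i=y_{i-1}+\sum_{l=1}^ib_l\,y_{i-l},\qquad b_l=\sum_{u\ge0}\ \sum_{\substack{j_1,\dots,j_u\ge1\\ j_1+\dots+j_u=l-1}}\pi\big(wN^{j_1}(w\cdots N^{j_u}w)\big).$$
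As a power series in the factors, $w$ has mass $e^{3c}-1<1/10$. So $b_l$ is a series of strings, and its mass $b_l^*$ satisfies
$$\sum_{l\ge1}2^{l-1}b_l^*\le\sum_{u\ge0}10^{-u-1}\Big(\sum_{j\ge1}8\cdot2^{-j}\Big)^u=\frac12 .$$
Write $y_i/y_{i-1}=1+\alpha_i$. The recursion becomes
$$\alpha_i=\sum_{l=1}^ib_l\prod_{j=i-l+1}^{i-1}(1+\alpha_j)^{-1}.$$
If each earlier $\alpha_j$ has mass at most $1/2$, then each geometric series $(1+\alpha_j)^{-1}$ has mass at most 2, and so $\alpha_i$ has mass at most $1/2$. By induction this holds for all $i$. Hence $\Lambda=\sum_{i\le n}\log(1+\alpha_i)$ has mass at most $n\log2$, which proves the claim.

*Step 3: sorting the terms.* Grouping the terms by degree gives the Taylor expansion of $\Lambda$. Degree one contributes $n\pi(s+\xi+\eta)$. The terms of degree two without $\bar\eta$ contribute $\frac12v(s+\xi)$. Every term that has no $\bar\eta$ and an odd number of factors $\bar\xi$ has expectation zero. This accounts for the first three summands in the lemma. Four classes of terms remain. Below, any factor that is not mentioned has weight zero.

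1. *Only $\bar s$, at least three times.* Strings with one factor vanish. In every other string, give both ends weight $1/2$. The term is at most $\|\bar s\|_2^2\|\bar s\|_\infty$ in absolute value.

2. *Only $\bar\xi$, at least four times.* Using weights $1/4$, a string with $l$ factors is bounded by $\|\bar\xi\|_4^{\min(l,4)}$. So the term is bounded by $\|\bar\xi\|_4^4$.

3. *No $\bar\eta$, at least one $\bar s$, and at least two $\bar\xi$.* A string with $j$ factors $\bar s$ and $l$ factors $\bar\xi$ is bounded by $\|\bar s\|_2^{\min(j,1)}\|\bar\xi\|_4^{\min(l,2)}$. This is clear for a single factor. Otherwise, choose the weights as follows.
   - If both ends are $\bar\xi$, give each $1/4$. Give $1/2$ to one $\bar s$ if there is one.
   - If the ends differ, give the $\bar s$ end $1/2$ and the $\bar\xi$ end $1/4$. Give $1/4$ to a second $\bar\xi$ if there is one.
   - If both ends are $\bar s$, give $1/4$ to each end and to $\min(l,2)$ factors $\bar\xi$. Then use $\|\bar s\|_4^2\le\|\bar s\|_2$.

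   Multiplying over the strings bounds the term by $\|\bar s\|_2\|\bar\xi\|_4^2$.

4. *At least one $\bar\eta$, and degree at least two.* Let $h=\max(|\bar s|,|\bar\xi|,|\bar\eta|)$. Every string is bounded by $\|h\|_2$. A string that contains $\bar\eta$ and another factor is bounded by $\|\bar\eta\|_2\|h\|_2$. To see this, give both ends weight $1/2$ if $\bar\eta$ is an end. Otherwise give $\bar\eta$ weight $1/2$ and the ends $1/4$, and use $\|h\|_4^2\le\|h\|_2$. If $\bar\eta$ is alone in its string, a second string supplies $\|h\|_2$. In every case the term is bounded by $\|\bar\eta\|_2\|h\|_2$.

Each remaining term is thus at most $c^{-4}\mathcal R$ in absolute value, and the total mass is at most $n$. □

Gaussian perturbations are unbounded, so we truncate them before applying Lem. 4.

**Lem. 5.** *The map $F$ of Lem. 3 is $(B,L)$-regular for an absolute constant $L$.*

*Proof.* Let $[y]_\beta$ denote $y$ clipped to $[-\beta,\beta]$, and fix $\beta=c/8$. Define
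$$\psi_g=[\langle g,F\rangle]_{2\beta}+3\beta^{-3}\theta^2\|F\|^2 .$$
Since $\theta\le A<1/L$, a large absolute $L$ ensures that $A\le\beta$ and $3\beta^{-3}\theta^2\le c/2$. For $\|a\|\le A$ and $g\sim\mathcal N(a,\theta I)$, put
$$s=\langle a,F\rangle,\qquad\zeta=\langle g-a,F\rangle,\qquad\xi=[\zeta]_\beta,\qquad\eta=\psi_g-s-\xi .$$
At each $z$, the variable $\zeta(z)$ is a centered Gaussian with variance $\theta\|F(z)\|^2$. As $|s|\le\beta$,
$$\big|[s+\zeta]_{2\beta}-(s+\zeta)\big|\le(|\zeta|-\beta)_+\le\beta^{-3}\zeta^4 .$$
The right side has mean at most $3\beta^{-3}\theta^2\|F\|^2$. This proves (5).

The function $[s+\zeta]_{2\beta}-s-\xi$ vanishes where $|\zeta|\le\beta$, and it is bounded by $4\beta$ elsewhere. Hence $|\eta|\le c$ and $|\eta|\lesssim\zeta^4+\theta^2\|F\|^2$. In particular, Lem. 4 applies.

Let $V=\pi\|F\|^2\le1$ and $b=\langle a,Ba\rangle$. Gaussian moments give
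$$\mathbb E\|\xi\|_2^2\le\mathbb E\|\zeta\|_2^2=\theta V,\qquad\mathbb E\|\xi\|_4^4\le3\theta^2V,\qquad\mathbb E\|\eta\|_1\lesssim\theta^2V,\qquad\mathbb E\|\eta\|_2^2\lesssim\theta^4V .$$
Also $\|s\|_\infty\le A$, $\|s\|_2^2\le V$ and $n\|s\|_2^2\le4b$. Summing the first part of (9) over an orthonormal basis gives $nV\le4\operatorname{tr}B\le4r^2$, and hence
$$n\theta^2V\le4A^2 .$$
By the Cauchy–Schwarz inequality,
$$n\,\mathbb E\|\eta\|_1+n\,\mathbb E\mathcal R\lesssim Ab+\sqrt b\sqrt{n\theta^2V}+n\theta^2V\lesssim A(1+b).$$

It remains to bound the two variances. By (9), $v(s)\le b+8A^2$. Summing (9) over a basis gives
$$\mathbb Ev(\zeta)\le\theta\operatorname{tr}B+8\theta V\le\theta\operatorname{tr}B+8A.$$
By (7), the nonnegative quadratic form $v$ satisfies $v(h)\le7n\|h\|_2^2$. Since $|\xi-\zeta|\le\beta^{-2}|\zeta|^3$,
$$\mathbb E|v(\xi)-v(\zeta)|\le14n\,\mathbb E\big[\|\xi-\zeta\|_2\|\zeta\|_2\big]\lesssim n\theta^2V\lesssim A .$$
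Lem. 4 now gives
$$\mathbb E_g\Lambda(\psi_g)\le\tfrac12\theta\operatorname{tr}B+\tfrac12b+C_2A(1+b)$$
for an absolute constant $C_2$ that does not depend on $L$. This implies (6) once $L\ge2C_2$. □

We can now bound the deficit.

**Thm. 1.** *There is an absolute constant $C$ with the following property. Let $K$ be a continuous positive semidefinite kernel on a compact metric space, with $K(\omega,\omega)\le\kappa$. Let $X$ consist of $m$ consecutive states of a stationary Markov chain with marginal $P$, memory $t$ and long-run covariance $\Gamma$. For $\delta\in(0,1)$ and $\ell=\log(1/\delta)$, with probability at least $1-\delta$,*
$$\sqrt{2\Delta(X)}\le\sqrt{\frac{q(\Gamma,\ell)}{m}}+\frac{R}{m},\qquad R=Ct\sqrt\kappa\,(1+\ell). \tag{11}$$
*In particular, (2) holds. For independent draws one may take $R=\sqrt\kappa\,(8\ell+2)$.*

*Proof.* First let the features lie in $\mathbb R^d$. Take $F$, $M$ and $B$ from Lem. 3. If $n=0$ or $B=0$, then $\sum_jF(Z_j)=0$ almost surely, by (9). Otherwise Lems. 1 and 5 apply. In both cases, (8) and the homogeneity of $q$ give
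$$\Big\|\sum_{i=1}^mf(x_i)\Big\|\le\sqrt{m\,q(\Gamma,\ell)}+ML(4\ell+1)+M$$
with probability at least $1-\delta$. This is (11). For independent draws with $\Gamma\ne0$, apply Lems. 1 and 2 with $n=m$, $Z_j=x_j$ and $F=f/(2\sqrt\kappa)$. If $\Gamma=0$, the deficit vanishes almost surely.

In general, choose an orthonormal eigenbasis of $\Gamma$ and project $\phi$ onto its first $d$ elements. The projected features have Gaussian level at most $q(\Gamma,\ell)$. So the norm of the projected sum exceeds $\sqrt{mq(\Gamma,\ell)}+R$ with probability at most $\delta$. As $d$ grows, these events increase to the event that (11) fails. □

The theorem extends to a warm start. If $x_1$ has density at most $w$ with respect to $P$, then every probability grows by at most a factor $w$. So (11) holds with $\ell=\log(w/\delta)$.

We turn to incentives. With a fee $\tau>0$ per point, the net expected score is $\tilde S_K(Y,P)=\hat S_K(Y,P)-\tau|Y|$. Zawadzki and Lahaie bound the size of a rational report by $(2\kappa/\tau)\log(2/\delta)$. The right worst-case order in $\tau$ is the square root of this.

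**Thm. 2.** *(i) In the setting of Thm. 1, write $q=q(\Gamma,\ell)$ and take*
$$m=\big\lceil\sqrt{q/\tau}+(R^2/\tau)^{1/3}\big\rceil.$$
*With probability at least $1-\delta$, the sampled report $X$ has a higher net expected score than every report with more than $2m$ points.*

*(ii) For every belief, any report with more than $1+\sqrt{\kappa/(2\tau)}$ points is strictly improved by deleting a suitable point.*

*Proof.* (i) On the event (11),
$$\Delta(X)\le \frac qm+\frac{R^2}{m^2}\le\tau m.$$
Hence $\tilde S_K(X,P)\ge S_K(P,P)-2\tau m$. Every report $Y$ satisfies $\tilde S_K(Y,P)\le S_K(P,P)-\tau|Y|$, which proves the claim.

(ii) Deleting $y_i$ from a report of $j\ge2$ points moves its mean feature $\hat\mu$ by $(\hat\mu-\phi(y_i))/(j-1)$. Averaged over $i$, this displacement has mean zero and mean squared norm at most $\kappa/(j-1)^2$. Some deletion therefore raises the deficit by at most $\kappa/(2(j-1)^2)$. This is less than the fee $\tau$ that is saved. □

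Sampling from the chain is also approximately optimal among reports of the same size, because no report has a negative deficit.

**Cor. 1.** *In the setting of Thm. 1, with probability at least $1-\delta$,*
$$\sup_{Y\in\Omega^m}\tilde S_K(Y,P)-\tilde S_K(X,P)\le\frac12\bigg(\sqrt{\frac{q(\Gamma,\ell)}m}+\frac Rm\bigg)^2 .$$

## Examples

We assess the bounds through exact examples rather than simulations.

### Convergence

For independent draws, all three norms of $\Gamma$ in (2) are at most $\kappa$. The leading part of our bound on $\Delta$ is then at most $\kappa(1+2\sqrt\ell+2\ell)/(2m)$, which is below (1) for every $\delta$. The remainder is negligible in this comparison when $m\gg1+\ell$.

The gain is largest for narrow kernels. Suppose each $K(\omega,\cdot)$ is a probability density and $P$ has density at most $\bar p$. By the Schur test, the integral operator of $K$ on $L^2(P)$ has norm at most $\bar p$. Hence $\operatorname{Cov}\phi$ also has norm at most $\bar p$. Under Def. 2(a), summing the autocovariances gives $\Gamma\preceq(2t-1)\operatorname{Cov}\phi$. Therefore
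$$q(\Gamma,\ell)\le(2t-1)\big(\kappa+2\sqrt{\kappa\bar p\,\ell}+2\bar p\,\ell\big).$$
In $D$ dimensions, $\kappa$ grows like the bandwidth to the power $-D$, while $\bar p$ does not depend on the bandwidth. The leading term thus keeps the same order for all $\ell$ up to $\kappa/\bar p$.

Neither part of (2) can be improved in general.

**Prop. 1.** *(i) Suppose (2) holds for all independent samples with the coefficients $(1,2,2)$ replaced by $(c_1,c_2,c_3)$, and with a remainder that is $o(m^{-1/2})$ for each fixed $K$, $P$ and $\delta$. Then $c_1\ge1$ and $c_3\ge2$. If $c_1=1$, then also $c_2\ge2$.*

*(ii) For all $t\ge2$, $\ell\ge2000$ and $m\ge t\ell$, there are a kernel with $\kappa=1$ and a stationary chain of memory $t$ such that, with probability greater than $e^{-\ell}$,*
$$\sqrt{2\Delta(X)}>\sqrt{\frac{q(\Gamma,\ell)}m}+\frac{t\ell}{5m}.$$

*Proof.* Both parts use the kernel $K(\omega,\omega')=\mathbb I[\omega=\omega']$ on a finite set.

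(i) Let $P$ be uniform on $d+1$ points. Then $\Gamma$ has $d$ nonzero eigenvalues, all equal to $1/(d+1)$, and $2m(d+1)\Delta$ converges in law to $\chi_d^2$. The assumed bound implies
$$\Pr\big(\chi^2_d>c_1d+c_2\sqrt{d\ell}+c_3\ell\big)\le e^{-\ell}\quad\text{for all }d\text{ and }\ell .$$
Letting $d\to\infty$ gives $c_1\ge1$. Letting $\ell\to\infty$ with $d=1$ gives $c_3\ge2$. If $c_1=1$, the limit $d\to\infty$ shows that a standard normal variable exceeds $c_2\sqrt{\ell/2}$ with probability at most $e^{-\ell}$. Letting $\ell\to\infty$ forces $c_2\ge2$.

(ii) Take $\Omega=\{0,1\}$, $P(1)=p=t\ell/(1000m)$ and $T=(1-1/t)I+\Pi/t$. Then $\Gamma$ has rank one, with eigenvalue $2(2t-1)p(1-p)\le4tp$. By (4),
$$\sqrt{mq}\le\sqrt{20mtp\ell}=\sqrt2\,t\ell/10.$$

The chain visits 1 among its first $\lceil m/2\rceil$ states with probability at least $1-(1-p/t)^{m/2}\ge1/2$. The first visit lasts at least $t\ell/4$ steps with conditional probability at least $(1-1/t)^{t\ell/4}\ge e^{-\ell/2}$. Both events occur with probability at least $\frac12e^{-\ell/2}>e^{-\ell}$. When they do,
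$$m\sqrt{2\Delta}\ge\sqrt2\,(t\ell/4-mp)>\sqrt{mq}+t\ell/5.\qquad\square$$

### Incentive Properties

The threshold in Thm. 2(ii) is attained. Let $\Omega$ have $j\ge2$ points and let $P$ be uniform. Let $K$ equal $\kappa$ on the diagonal and $-\kappa/(j-1)$ off it, and set $\tau=\kappa/(2(j-1)^2)$. Listing every point once gives deficit zero. A report with $i<j$ points has deficit at least
$$\frac{\kappa(j-i)}{2i(j-1)}\ge\tau(j-i).$$
So an optimal report has exactly $j=1+\sqrt{\kappa/(2\tau)}$ points.

## Discussion

Thm. 1 extends the guarantee for the sample score to MCMC output from any stationary sampler with an absolute spectral gap or a finite mixing time. To first order, the sampler enters only through the long-run covariance of the features. Its worst-case memory appears only in the remainder.

Three limitations remain. The constant $C$ produced by the proof is large, and we give a numerical constant only for independent draws. The level $q(\Gamma,\ell)$ is the Chernoff bound for the Gaussian limit, and we do not know whether the exact Gaussian quantile can replace it with the same remainder. Finally, $\Gamma$ is private to the agent. A center that sets fees must rely on an upper bound for it, such as the one given above for density kernels, or on the belief-free threshold of Thm. 2(ii).
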